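# Auction Dynamics Can Stabilize an Unstable Foam

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the volume constrained MBO scheme can be trapped by a junction that the surface energy would split, at every sufficiently small time step and with no spatial grid involved. The example is the partition of a flat 3-torus into eight rhombic dodecahedra. The kernel is Gaussian. The surface tension is $1+\tau$ for the four pairs of phases that touch only at vertices, and $1$ for all other pairs. For $0.35\le\tau<\sqrt2-1$, this partition is not a local minimizer of the surface energy. Nevertheless, for each small time step it is a strict local minimizer of the heat content up to translations, and the scheme converges geometrically to a translate of it from a neighborhood that depends on the time step. For $0\le\tau\le0.338$, which includes equal tensions, it is not a local minimizer of the heat content at small time steps.

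## 1 Introduction

Threshold dynamics, introduced by Merriman, Bence and Osher [12], moves a network of interfaces by alternating convolution and thresholding. One of its attractions is that it needs no rules for topological changes: an unstable junction is expected to split by itself. Jacobs, Merkurjev and Esedoḡlu [6] extended the method to many phases with volume constraints. They used the resulting scheme, auction dynamics, to search for partitions of least area.

One of their experiments raises a question about that expectation. Starting from eight shifted cubes, the scheme stops at a structure that they regard as a local minimum [6, Section 4.2 and Figure 7]. Each cell is reported to have eight quadrilateral and four hexagonal faces. Such a polyhedron has 28 edges and 18 vertices, so some vertex lies on more than three faces. Plateau's laws [15] forbid this in a local minimizer of area.

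A face may have been too small to see, or the grid may have pinned the interfaces. Our goal is to examine a third possibility. *Can the scheme itself hold together a vertex that the surface energy would split, however small the time step?*

We show that it can, for surface tensions that satisfy all the assumptions of [6]. We study the eightfold vertex, which is modeled on the cone over the edges of a cube. In the surface energy, this vertex splits by opening a small face between two opposite cells. In the heat content, the energy that the scheme dissipates, the opposite cells already interact through the kernel before that face opens. The two mechanisms have different critical tensions. Since the cone is invariant under dilation, reducing the time step does not bring these closer.

Section 2 reviews earlier work. Section 3 states the main theorem and reduces it to the sign of a quadratic form. Section 4 analyzes that form at a single vertex, and Section 5 passes to the whole foam. Section 6 concludes.

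### Contributions

All results concern the Gaussian kernel, the scheme without spatial discretization, and the eight-cell foam and tensions described in the abstract.

- For $0.35\le\tau<1$ and every small time step, we prove that the foam is an attracting fixed point and a strict $L^1$ local minimizer of the heat content, up to translations. No symmetry is imposed on the perturbations.
- The foam is not a local minimizer of the surface energy when $\tau<\sqrt2-1=0.414\ldots$. The scheme therefore has spurious local minima that persist as the time step tends to zero.
- We prove that the foam is not a local minimizer of the heat content, at small time steps, when $\tau$ is below an explicit constant $\tau_0=0.3381\ldots$. This locates the scheme's critical tension $1+\tau$ to within one percent.

## 2 Previous Work

Esedoḡlu and Otto [4] identified the heat content as a Lyapunov functional for multiphase threshold dynamics and proved its $\Gamma$-convergence to the surface energy. By the principle of Kohn and Sternberg [7], isolated local minimizers of a $\Gamma$-limit are approximated by local minimizers. Our question concerns the converse.

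Volume preserving thresholding goes back to Ruuth and Wetton [13]. Conditional convergence to weak solutions is proved in [9] for the unconstrained multiphase scheme and in [10] for the two-phase volume preserving scheme. Krämer and Laux [8] estimate the multiphase Lagrange multipliers. These results do not determine which stationary junctions attract the iteration. Known failures of thresholding include pinning on a grid and the counterexamples to convergence in [14], which concern schemes built from several kernels. Our example uses one Gaussian and no grid.

For the surface energy, Taylor [15] showed that the cube cone cannot occur in a soap film. Brakke [1] studied it with a separate weight for interfaces between opposite regions. The paired calibrations of Lawlor and Morgan [11] show that it is minimizing when that weight is at least $\sqrt2$. We use the same calibration in Section 3.1.

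The closest analogue of our question concerns wet foams. Weaire and Phelan [17] suggested that a very small amount of liquid stabilizes the eightfold vertex. Brakke's computations [2] found that the instability returns at sufficiently small liquid fraction.

Our second variation formula is the multiphase version of the one for nonlocal perimeters in [3, 5]. Dávila, del Pino and Wei [3] found two-phase cones that are stable for the fractional perimeter and unstable for area. Their examples have small fractional exponent, far from the regime that approximates area. For the scalar Allen–Cahn approximation in three dimensions, bounded-energy stable critical points converge to smooth stable minimal surfaces [16]. We know of no earlier junction that is proved to be unstable for the surface energy and attracting for threshold dynamics at all small time steps.

## 3 The Rhombic Dodecahedral Foam

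Let $\Lambda=\{v\in\mathbb Z^3: v_1+v_2+v_3\text{ even}\}$. Its Voronoi cells are rhombic dodecahedra. The torus $D=\mathbb R^3/2\Lambda$ contains eight of them, $\Sigma_i$ for $i\in\Lambda/2\Lambda$. Let $u^*$ be the vector of their characteristic functions. We call $i^*=i+2e_1$ the phase *opposite* to $i$.

Three faces meet at $120^\circ$ along each edge. Every edge joins two kinds of vertices:

- At a *tetrahedral vertex*, four distinct phases meet, no two of them opposite.
- At an *eightfold vertex*, six distinct phases meet along eight edges. With the vertex as origin, the cells agree locally with the cones
$$C_{\pm k}=\{x:\pm x_k\ge |x_l|\text{ for all } l\},\qquad k=1,2,3.$$
The cones $C_k$ and $C_{-k}$ carry opposite phases.

For $0\le\tau<1$, define the tension matrix $\mathsf C=(c_{ij})$ by
$$c_{ii}=0,\qquad c_{ii^*}=1+\tau,\qquad c_{ij}=1\ \text{ otherwise}.$$
It satisfies the strict triangle inequality. If the entries of $d,d'\in\mathbb R^8$ each sum to zero, then
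$$-d\cdot\mathsf Cd'=\sum_i d_id_i'-\tau\sum_i d_id'_{i^*}.\tag{1}$$
Thus $\mathsf C$ is conditionally negative definite. For any two touching cells, the reflection that exchanges their centers preserves the foam and the tensions.

The surface energy $E$ is the total interface area weighted by the $c_{ij}$. Let $K$ be the standard Gaussian density on $\mathbb R^3$, and let $K_{\sqrt{\delta t}}(x)=\delta t^{-3/2}K(x/\sqrt{\delta t})$. On the set
$$\mathcal A=\Big\{u:D\to[0,1]^8:\ \sum_iu_i=1,\ \int_Du_i=|D|/8\Big\},$$
the heat content is
$$\mathrm{HC}(u)=\frac1{\sqrt{\delta t}}\int_Du\cdot\psi(u),\qquad \psi(u)=\mathsf C\,K_{\sqrt{\delta t}}*u.$$
Before spatial discretization, auction dynamics [6, (10)] is the iteration
$$u^{k+1}\in\operatorname*{arg\,min}_{u\in\mathcal A}\int_Du\cdot\psi(u^k).\tag{2}$$

**Theorem 3.1.** *Let $\alpha=\arctan(1/\sqrt2)$ and $\tau_0=\dfrac{12\alpha-2\pi}{3\alpha+\sqrt2}=0.3381\ldots$.*

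*(a) Let $0.35\le\tau<1$. For every sufficiently small $\delta t$ there is an $L^1$ neighborhood $U$ of $u^*$ in $\mathcal A$ with the following properties. Every sequence (2) starting in $U$ converges geometrically in $L^1$ to a translate of $u^*$. Moreover, $\mathrm{HC}\ge\mathrm{HC}(u^*)$ on $U$, with equality only at translates of $u^*$.*

*(b) If $0\le\tau<\sqrt2-1$, then $u^*$ is not an $L^1$ local minimizer of $E$ among partitions in $\mathcal A$.*

*(c) If $0\le\tau<\tau_0$, then for every sufficiently small $\delta t$, $u^*$ is a fixed point of (2) but not an $L^1$ local minimizer of $\mathrm{HC}$ on $\mathcal A$.*

Throughout, $c$ and $C$ denote positive constants that may depend on $\tau$.

### 3.1 Splitting the vertex

For large $L$, let $\zeta$ be the logarithmic cutoff that equals $1$ for $|x|\le2$, equals $1-\log(|x|/2)/\log L$ for $2\le|x|\le2L$, and vanishes elsewhere.

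*Proof of Theorem 3.1(b).* Modify the cones $C_{\pm k}$ by assigning each point to the largest of the six scores
$$\pm x_1,\qquad \pm x_2,\qquad \pm x_3+\zeta(x).$$
Put $p_{\pm k}=\pm e_k/\sqrt2$, and let $n_{ij}$ be the unit normal from phase $i$ to phase $j$. In a ball containing the modification, the flux $\sum_{i<j}\int(p_j-p_i)\cdot n_{ij}$ is unchanged, by the divergence theorem. For the original cones it equals the surface energy. The change in energy is therefore the integral of $c_{ij}-(p_j-p_i)\cdot n_{ij}$ over the new interfaces.

The interface between phases $3$ and $-3$ contains $[-1,1]^2\times\{0\}$, and on it the integrand is $1+\tau-\sqrt2<0$. Between $\pm1$ and $\pm2$ the integrand vanishes. The remaining interfaces lie in uniformly Lipschitz graphs, on which it is at most $C|\nabla\zeta|^2$. Hence the energy changes by at most
$$4(1+\tau-\sqrt2)+C/\log L,$$
which is negative for large $L$.

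Fix such an $L$, shrink the modification by a factor $r$, and insert it at an eightfold vertex. The energy drops by $cr^2$ and the volumes change by $O(r^3)$. The adjacency graph of the phases is connected, so smooth bumps of height $O(r^3)$ in the interiors of faces restore the volumes. They cost $O(r^6)$. Let $r\to0$. □

### 3.2 The foam is a fixed point

From now on we dilate space by $R=\delta t^{-1/2}$. The kernel becomes $K$, and the cells have size comparable to $R$. We drop a positive factor and write $\mathrm{HC}(u)=\int u\cdot\psi(u)$. Let $\psi^*=\psi(u^*)$.

**Lemma 3.2.** *Let $0\le\tau<1$ and let $R$ be large. For $x\in\Sigma_i$ and every $j$,*
$$\Delta_j(x):=\psi_j^*(x)-\psi_i^*(x)\ge c\min\{1,\operatorname{dist}(x,\Sigma_j)\}.$$
*In particular, $u^*$ is the unique minimizer in (2) when $u^k=u^*$.*

*Proof.* Work in $\mathbb R^3$. On a ball of radius $cR$ about $x$, the foam agrees with its tangent cone at some vertex. Replacing the foam by that cone changes $\psi^*$ by $O(e^{-cR^2})$ in $C^1(B_1(x))$.

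Suppose $j\ne i$ occurs at the vertex. Let $H$ be the mirror exchanging the two cells, and let $\ell$ be the distance to $H$. In the cone, the function equal to $c_{jk}-c_{ik}$ on phase $k$ is odd across $H$. It is nonnegative on the side of phase $i$, and at least $1$ on the convex cone $C_i$ occupied by that phase. Its convolution with $K$ at $x$ is thus at least
$$\int_{C_i}K(x-y)\big(1-e^{-2\ell(x)\ell(y)}\big)\,dy\ge c\min\{1,\ell(x)\},$$
where we used $x+C_i\subset C_i$.

The replacement error is also odd across $H$, so it is $O(e^{-cR^2})\min\{1,\ell(x)\}$. Since $H$ supports the polyhedral cell exactly along its intersection with the reflected cell, $\ell(x)\ge c\operatorname{dist}(x,\Sigma_j)$. This proves the claim for such $j$.

Suppose $j$ does not occur at the vertex. In the cone, $\psi_j\ge1$. Let $y_k$ be the convolved characteristic functions at $x$ of the at most six phases present. By the first case and (1),
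$$\psi_i\le\sum_ky_k\psi_k=1-\sum_k y_k^2+\tau\sum_ky_ky_{k^*}\le1-\frac{1-\tau}6.\qquad\square$$

### 3.3 A criterion for attraction

For vector measures on $D$ whose components sum to zero, put
$$\langle\nu,\nu'\rangle_K=-\int (\mathsf CK*\nu')\cdot d\nu.$$
This is an inner product, by (1) and $\hat K>0$. We have
$$\mathrm{HC}(u')=\mathrm{HC}(u)+2\int\psi(u)\cdot(u'-u)-\|u'-u\|_K^2.\tag{3}$$

Let $\Gamma$ be the union of the faces. On each face choose a unit normal $n$, pointing from phase $i$ to phase $j$. Let $d=\mathbf e_i-\mathbf e_j\in\mathbb R^8$ and $g=\partial_n(d\cdot\psi^*)$. By Lemma 3.2, $d\cdot\psi^*=0$ and $c\le g\le C$ on $\Gamma$.

To a normal displacement $f\in L^2(\Gamma)$ we associate the measure $\nu_f=f\,d\,\mathcal H^2|_\Gamma$ and the second variation
$$Q(f)=\int_\Gamma gf^2-\|\nu_f\|_K^2.$$
The volume preserving displacements form the space $\mathcal V=\{f:\nu_f(D)=0\}$. It contains the space $\mathcal T=\{e\cdot n:e\in\mathbb R^3\}$ of translations.

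Put $\omega(x,y)=-d(x)\cdot\mathsf Cd(y)$. Since $\partial_eu^*=-\nu_{e\cdot n}$, differentiating $\psi^*$ gives
$$g(x)\,n(x)=\int K(x-y)\,\omega(x,y)\,n(y)\,dy,$$
where $y$ runs over the lift of $\Gamma$ to $\mathbb R^3$. Consequently $\mathcal T$ lies in the kernel of the bilinear form of $Q$, and
$$Q(f)=\iint K(x-y)\,\omega(x,y)\Big[\frac{f(x)^2+f(y)^2}2\,n(x)\cdot n(y)-f(x)f(y)\Big].\tag{4}$$

**Proposition 3.3.** *Fix $R$ as in Lemma 3.2.*

*(i) If $Q(f)<0$ for some $f\in\mathcal V$, then $u^*$ is not a local minimizer of $\mathrm{HC}$ on $\mathcal A$.*

*(ii) If $Q(f)\ge c\operatorname{dist}_{L^2}(f,\mathcal T)^2$ on $\mathcal V$, then the conclusions of Theorem 3.1(a) hold at this time step.*

*Proof.* Constants in this proof may depend on $R$. Set
$$J(u)=\int\psi^*\cdot(u-u^*)=\sum_j\int\Delta_ju_j.$$
The $r$-neighborhood of $\Gamma$ has volume at most $Cr$. Lemma 3.2 therefore gives
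$$J(u)\ge c\|u-u^*\|_{L^1}^2.\tag{5}$$

*Step 1: smooth displacements.* Smooth functions in $\mathcal V$ with compact support in the open faces are dense in $\mathcal V$. Displace the faces by $m$ times such an $f$. Because they are flat, this gives $u_m\in\mathcal A$. As $m\to0$,
$$(u_m-u^*)/m\rightharpoonup\nu_f,\qquad J(u_m)/m^2\to\tfrac12\int gf^2.$$
Weak convergence of measures implies convergence in $\|\cdot\|_K$, since the kernel is smooth. By (3), $\mathrm{HC}(u_m)=\mathrm{HC}(u^*)+m^2Q(f)+o(m^2)$. This proves (i).

*Step 2: arbitrary perturbations.* Suppose $u_m\in\mathcal A$ and $J(u_m)\le Cm^2$ along a sequence $m\to0$. By (5), a subsequence of $(u_m-u^*)/m$ converges weakly to a measure $\nu$. Let $i(x)$ be the phase of $u^*$ at $x$. For smooth $\xi:D\to\mathbb R^8$,
$$m\int\xi\cdot(u_m-u^*)-J(u_m)\le\int_D\max_j\big[m(\xi_j-\xi_{i(x)})-\Delta_j\big]=m^2\int_\Gamma\frac{(d\cdot\xi)^2}{2g}+o(m^2).$$
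To see the equality, note that the integrand is $O(m)$ and is supported within $Cm$ of $\Gamma$. Points within $O(m)$ of an edge contribute $O(m^3)$. Elsewhere only two phases compete, and we integrate in the normal direction.

Since $\xi$ is arbitrary, the Riesz representation theorem shows that $\nu=\nu_f$ for some $f\in\mathcal V$, and that
$$\tfrac12\int gf^2\le\liminf J(u_m)/m^2.$$

*Step 3: contraction.* The hypothesis of (ii) gives $\lambda<1$ such that $\|\nu_f\|_K^2\le\lambda\int gf^2$ whenever $f\in\mathcal V$ is orthogonal to $\mathcal T$ in $L^2(g)$.

Take any sequence $u_m\in\mathcal A$ whose $\|\cdot\|_K$ distances $m>0$ to the translates of $u^*$ tend to zero. After translation, $u^*$ is a nearest translate. Then $\xi_m=(u_m-u^*)/m$ has norm one and is $K$-orthogonal to each $\partial_eu^*$. Pass to a weak limit $\xi$ in the Hilbert space completion.

A successor $u_m^+$ of $u_m$ under (2) minimizes $J(u)-m\langle\xi_m,u-u^*\rangle_K$. Comparison with $u^*$, together with (5), gives
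$$\|u_m^+-u^*\|_{L^1}\le Cm,\qquad J(u_m^+)\le Cm^2.\tag{6}$$
By Steps 1 and 2, a subsequence of $(u_m^+-u^*)/m$ converges to $\nu_f$, where $f$ minimizes $\frac12\int gf^2-\langle\xi,\nu_f\rangle_K$ on $\mathcal V$. Hence
$$\int gff'=\langle\xi,\nu_{f'}\rangle_K\qquad\text{for all }f'\in\mathcal V.$$
Taking $f'\in\mathcal T$ shows that $f\perp\mathcal T$ in $L^2(g)$. Taking $f'=f$ then gives $\|\nu_f\|_K^2\le\lambda\|\nu_f\|_K$.

Fix $\lambda<\lambda'<1$. We have shown that if $u$ is close enough to a nearest translate $\tilde u$ of $u^*$, then
$$\|u^+-\tilde u\|_K\le\lambda'\|u-\tilde u\|_K.$$
Along an orbit of (2), the nearest translates therefore converge geometrically. On the compact family of translates the $K$-distance and the $L^1$ distance are comparable, so (6) gives geometric convergence of the orbit in $L^1$.

Finally, (3) implies $\mathrm{HC}(u^+)\le\mathrm{HC}(u)-\|u^+-u\|_K^2$. Following the orbit to its limit, we obtain
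$$\mathrm{HC}(u)\ge\mathrm{HC}(u^*)+(1-\lambda')^2\|u-\tilde u\|_K^2.\qquad\square$$

## 4 The Eightfold Vertex

Let $X_\rho$ be the union of the twelve faces of the cones $C_{\pm k}$, intersected with $[-\rho,\rho]^3$. Let $Q_\rho$ be the integral (4) over $X_\rho\times X_\rho$. Pairs of points on the same face have $\omega=2$, and they contribute
$$\mathcal D_\rho(f)=\sum_F\iint_{F\times F}K(x-y)\,(f(x)-f(y))^2.$$
This section proves the following estimate.

**Proposition 4.1.** *For $0.35\le\tau<1$ there is $\eta>0$ such that $Q_\rho\ge\eta\mathcal D_\rho$ for all sufficiently large $\rho$.*

### 4.1 Reduction by symmetry

Let $\Omega_\rho=\{(s,t):0\le t\le s\le\rho\}$. For a cyclic permutation $(k,l,m)$ of $(1,2,3)$ and $p=(s,t)$, let $x_m(p)$ be the point whose $k$th and $l$th coordinates are $s$ and whose $m$th coordinate is $t$. The images of these points under the sign changes $\sigma\in\{\pm1\}^3$ cover $X_\rho$, with area element $\sqrt2\,ds\,dt$. Orient the face through $\sigma x_m(p)$ from $C_{\sigma_kk}$ to $C_{\sigma_ll}$.

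Decompose $f$ according to its parity $\varepsilon\in\{\pm1\}^3$ in the three coordinates:
$$f(\sigma x_m(p))=\sum_\varepsilon\Big(\prod_{j:\sigma_j=-1}\varepsilon_j\Big)f_m^\varepsilon(p).$$
Thus $f^\varepsilon:\Omega_\rho\to\mathbb R^3$.

Put $h_+=1$ and $h_-=-\tau$. By (1), the pair of points $x_m(p)$, $\sigma x_{m'}(p')$ has
$$\begin{aligned}
&\omega=h_{\sigma_k}+h_{\sigma_l},&& n\cdot n'=(\sigma_k+\sigma_l)/2&&\text{if }m'=m,\\
&\omega=-h_{\sigma_j},&& n\cdot n'=-\sigma_j/2&&\text{if }\{j,m,m'\}=\{1,2,3\}.
\end{aligned}$$

Let $\varphi$ be the standard Gaussian density on $\mathbb R$. With $p'=(s',t')$, write
$$a=\varphi(s-s'),\quad b=\varphi(s+s'),\quad G_\pm(y,y')=\varphi(y-y')\pm\varphi(y+y'),\quad \beta=2-2\eta.$$
The kernel $K$ factors over the coordinates. Summing over $\sigma$ gives
$$Q_\rho-\eta\mathcal D_\rho=16\sum_\varepsilon\iint_{\Omega_\rho^2}\Big[(S+A)\frac{|f^\varepsilon(p)|^2+|f^\varepsilon(p')|^2}2-f^\varepsilon(p)\cdot M^\varepsilon f^\varepsilon(p')\Big],\tag{7}$$
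where
$$\begin{aligned}
S&=(\beta a^2+2\tau b^2)\,G_+(t,t'),\\
A&=(a+\tau b)\,G_+(s,t')\,G_+(t,s'),\\
M^\varepsilon_{mm}&=\big[\beta a^2+(\varepsilon_k+\varepsilon_l)(1-\tau)ab-2\tau\varepsilon_k\varepsilon_lb^2\big]G_{\varepsilon_m}(t,t'),\\
M^\varepsilon_{mm'}&=-(a-\tau\varepsilon_jb)\,G_{\varepsilon_{m'}}(s,t')\,G_{\varepsilon_m}(t,s')\qquad(m'\ne m).
\end{aligned}$$

### 4.2 Displacements with an odd parity

Seven of the eight terms in (7) have nonnegative integrands.

**Lemma 4.2.** *Let $\frac14\le\tau<1$ and $0\le\eta\le\frac14$. If $\varepsilon\ne(+,+,+)$, then the operator norm of $M^\varepsilon(p,p')$ is at most $S+A$.*

*Proof.* We have $G_-(y,y')/G_+(y,y')=\tanh(yy')$. Put
$$\gamma=\tanh(ss')=\frac{a-b}{a+b},\qquad\theta=\tanh(tt')\le\gamma,\qquad G=G_+(t,t').$$
The numbers $st'$ and $ts'$ lie between $tt'$ and $ss'$, and both pairs have the same product. The functions $\log\cosh e^y$ and $\log\sinh e^y$ are convex, while $\log\tanh e^y$ is concave. Hence
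$$G_\pm(s,t')G_\pm(t,s')\le(a\pm b)G_\pm(t,t'),\qquad \tanh(st')\tanh(ts')\ge\gamma\theta.\tag{8}$$
In particular,
$$\gamma A\le a^2G\le\tfrac23S.\tag{9}$$

We first check that $|M_{mm}|\le S$. This is immediate if $\varepsilon_k\ne\varepsilon_l$. If both are negative, the bracket in $M_{mm}$ lies in $[-a^2/2,\beta a^2]$. If both are positive, the bracket has modulus at most $\beta a(a+b)$. In that case $\varepsilon_m=-1$, and $G_-(t,t')\le\gamma G$ gives the bound.

For $\varepsilon=(-,-,-)$, all diagonal entries agree, and all other entries equal $-q$ with $0\le q\le\gamma^2A$. The eigenvalues are $M_{11}+q$ and $M_{11}-2q$. Both lie between $-\frac12a^2G-\gamma A-A$ and $S+A$. Now (9) proves the claim.

In the remaining cases we may assume $\varepsilon_2=\varepsilon_3=-\varepsilon_1$. Then $M$ commutes with the exchange of indices $2$ and $3$. In an orthonormal basis it splits into the scalar $M_{22}-M_{23}$, of modulus at most $S+A$, and the block
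$$\begin{pmatrix}M_{11}&\sqrt2M_{12}\\ \sqrt2M_{21}&r\end{pmatrix},\qquad r=M_{22}+M_{23}.$$
Each of $M_{12}$ and $M_{21}$ contains one factor $G_-$, so its modulus is at most $\gamma A$. We claim that
$$|r|\le r_0:=S+(1-2\gamma^2)A.$$

If $\varepsilon_1=-1$, then $r=S-A$, and the claim follows from $\gamma\le1$ and $\gamma^2A\le S$.

If $\varepsilon_1=1$, then $r=\theta S-(a-\tau b)G_-(s,t')G_-(t,s')$. By (8) and $a-\tau b\ge\gamma(a+\tau b)$, the subtracted term lies between $\gamma^2\theta A$ and $\theta S$. Thus $0\le r\le\gamma(S-\gamma^2A)$, and
$$r_0-\gamma(S-\gamma^2A)=(1-\gamma)\big(S+(1+\gamma-\gamma^2)A\big)\ge0.$$

The block is therefore dominated entrywise by
$$\begin{pmatrix}S&\sqrt2\gamma A\\ \sqrt2\gamma A&r_0\end{pmatrix}.$$
This matrix is symmetric with nonnegative entries, and its largest eigenvalue is $S+A$. □

### 4.3 The splitting mode

It remains to treat $\varepsilon=(+,+,+)$, the parity of the deformation in Section 3.1. The diagonal entries of $M^\varepsilon$ are then $S_1$ and the other entries are $-A_1$, where
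$$S_1=\big[2(a-\tau b)(a+b)-2\eta a^2\big]G_+(t,t'),\qquad A_1=(a-\tau b)G_+(s,t')G_+(t,s').$$

Let $\mu$ be the probability measure on $\Omega_\infty$ with density $Z^{-1}e^{-s^2-t^2/2}$, where $Z=\alpha/\sqrt2$. Write $\mathbb E$ for expectation over independent $p,p'$ with law $\mu$. With $z=ss'$, define
$$P_1=\cosh(tt'),\qquad P_2=e^{-2z}\cosh(tt'),\qquad P_3=e^{-z}\cosh(st')\cosh(ts').$$
After division by the common factor $4(2\pi)^{-3/2}e^{-s^2-s'^2-(t^2+t'^2)/2}$, the kernels $S+A$ and $S+A-S_1-A_1$ become, respectively,
$$\begin{aligned}
B&=\big((1-\eta)e^{2z}+\tau e^{-2z}\big)\cosh(tt')+(e^z+\tau e^{-z})\cosh(st')\cosh(ts'),\\
W&=2\tau(P_2+P_3)-(1-\tau)P_1.
\end{aligned}\tag{10}$$
We need the first two moments of $W$.

**Lemma 4.3.** *We have*
$$\mathbb EP_1=\frac{6\alpha-\pi}{\sqrt2\,\alpha^2}\approx1.02904,\quad \mathbb EP_2=\frac{1-\alpha/\sqrt2}{4\alpha^2}\approx0.37273,\quad \mathbb EP_3=\frac{\pi-4\alpha}{2\sqrt2\,\alpha^2}\approx0.63435.$$
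*Consequently, $\mathbb EW$ has the sign of $\tau-\tau_0$.*

*Proof.* For $|t|\le s$, parametrize four faces $F,F_1,F_2,F_3$ by
$$(s,s,t),\qquad(s,-s,t),\qquad(-s,-s,t),\qquad(-s,t,s).$$
Each is a sector of angle $2\alpha$. Direct substitution gives
$$\kappa_j:=\int_F\int_{F_j}K(x-x')=4\alpha^2(2\pi)^{-3/2}\,\mathbb EP_j.$$

Push the product of the area measures forward by $y=x-x'$. For $F_1$, the resulting density on $\mathbb R^3$ is $(y_2-\max\{|y_1|,|y_3|\})_+$. For $F_3$, it is $y_2-y_3$ on $\{-y_1\le y_3\le y_2\le y_1\}$ and zero elsewhere.

Let $m_1$ and $m_2$ be the means of the largest and second largest of $|y_1|,|y_2|,|y_3|$ under $K$. By symmetry,
$$\kappa_1=(m_1-m_2)/6,\qquad\kappa_3=m_2/12.$$
The divergence theorem gives
$$m_1=6\int_{C_1}y_1K=\frac{24}{\sqrt2}\int_FK=\frac{12\alpha}{\pi^{3/2}}.$$
Also $2m_1+m_2=3\int\max\{|y_1|,|y_2|\}K=6/\sqrt\pi$. This determines $\kappa_1$ and $\kappa_3$.

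For $F_2=-F$, the pushforward is supported on $F$. In polar coordinates its density is $r^2\sin\vartheta\sin(2\alpha-\vartheta)/\sin2\alpha$ for $0\le\vartheta\le2\alpha$. Thus $\kappa_2=(2\pi)^{-3/2}(1-2\alpha\cot2\alpha)$, and $\cot2\alpha=1/(2\sqrt2)$.

The last assertion follows by substitution in (10). □

**Lemma 4.4.** *For $\tau=0.35$, we have $\mathbb EW>0.036$ and $\mathbb EW^2<0.183$.*

*Proof.* Lemma 4.3 gives $\mathbb EW\approx0.03608$. For the second moment we first prove
$$\mathbb EP_1^2\le1.08,\qquad\mathbb EP_2^2\le0.234.\tag{11}$$

Under $\mu$, we have $t=r\sin\vartheta$, where $r$ has density $re^{-r^2/2}$ and $\vartheta$ is independent and uniform on $[0,\alpha]$. Hence
$$\mathbb Et^2=1-\frac{\sin2\alpha}{2\alpha},\qquad \mathbb Et^{2k}\le\frac{\tan\alpha}\alpha\cdot\frac{2^kk!}{3^k(2k+1)}.$$
Note that $(\tan\alpha/\alpha)^2=(2Z)^{-2}<1.32$. In the series
$$\mathbb EP_1^2=1+\sum_{k\ge1}\frac{4^k}{2\,(2k)!}(\mathbb Et^{2k})^2,$$
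the term $k=1$ is below $0.0549$. The moment bound makes the term $k=2$ at most $0.01391$, and successive bounds have ratio below $4/9$. The total is below $1+0.0549+\frac95(0.01391)<1.08$.

Next, $P_2^2=e^{-4z}+e^{-4z}\sinh^2(tt')$. The density of $s$ is at most $se^{-s^2}/Z$, so
$$\mathbb Ee^{-4z}\le1.32\int_0^\infty\!\!\int_0^\infty4ss'e^{-s^2-s'^2-4ss'}\,ds\,ds'=\frac{1.32}3\Big(\frac{2\log(2+\sqrt3)}{\sqrt3}-1\Big)<0.2292.$$
Furthermore, $\sinh(tt')\le(tt'/z)\sinh z$ and $e^{-4z}\sinh^2z\le1/27$. The conditional density of $t$ on $[0,s]$ is decreasing, so $\mathbb E(t/s)^2\le1/3$. The second term therefore has mean at most $1/243$. This proves (11).

Now put $Y=\tau(P_1+P_2-2P_3)$. By (8), $Y\ge0$. Since $P_3\ge e^{-z}P_1$, we also have $Y\le\tau P_1$. Lemma 4.3 gives $\mathbb EY<0.047$. As $W=1.05P_2-0.3P_1-Y$ and $P_1\ge1$,
$$\begin{aligned}
W^2&\le(1.05P_2-0.3P_1)^2+0.95P_1Y\\
&\le1.1025P_2^2-0.63P_2+0.09P_1^2+0.95\big(Y+0.35(P_1^2-P_1)\big).
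\end{aligned}$$
The mean of the right side is at most
$$1.1025(0.234)-0.63(0.372)+0.09(1.08)+0.95\big(0.047+0.35(0.051)\big)<0.183.\qquad\square$$

*Proof of Proposition 4.1.* Take $\eta\le\min\{1/4,(1-\tau)/2\}$. By Lemma 4.2, only the even term in (7) needs attention. By (8), $S_1\ge A_1\ge0$, so its matrix has norm $S_1+A_1$.

Write $v=|f^\varepsilon(p)|$ and $v'=|f^\varepsilon(p')|$, and let $\mathbb E_\rho$ be expectation conditioned on $\Omega_\rho^2$. Up to a positive factor, the even term is at least
$$\mathbb E_\rho\big[\tfrac12B(v^2+v'^2)-(B-W)vv'\big]=\mathbb E_\rho\big[\tfrac12B(v-v')^2+Wvv'\big].\tag{12}$$
As $\tau$ increases, $B$ increases and $B-W$ decreases. Since $vv'\ge0$, it suffices to bound (12) at $\tau=0.35$.

There $B\ge B_0:=2.7-\eta$. By the Cauchy–Schwarz inequality, (12) is at least
$$B_0\,\mathbb E_\rho v^2-\mathbb E_\rho[(B_0-W)vv']\ge\Big(B_0-\sqrt{\mathbb E_\rho(B_0-W)^2}\Big)\mathbb E_\rho v^2.$$
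The coefficient is positive when $\mathbb E_\rho W^2<2B_0\,\mathbb E_\rho W$. For $\eta=0$ and $\rho=\infty$, this follows from Lemma 4.4, because $0.183<5.4\times0.036$. By dominated convergence it remains true for small $\eta>0$ and all large $\rho$. □

## 5 From the Vertex to the Foam

We now return to the torus. Constants in this section do not depend on $R$.

### 5.1 Stability

*Proof of Theorem 3.1(a).* We verify the hypothesis of Proposition 3.3(ii) by sorting the pairs $(x,y)$ in (4).

*Step 1: vertices.* Center a cube of half-width $\rho=R/4$ at each eightfold vertex. The cubes are disjoint, and in each of them the faces form a copy of $X_\rho$. Pairs in a common cube contribute $Q_\rho\ge\eta\mathcal D_\rho$.

Among the other pairs, those on disjoint faces are at distance at least $cR$. So are those on faces meeting only at an eightfold vertex. Together they contribute $O(e^{-cR^2})\|f\|_2^2$. Faces meeting only at a tetrahedral vertex have $\omega=0$, by (1). This leaves pairs on one face and pairs on faces with a common edge.

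*Step 2: edges.* Orient the three faces at an edge $e$ cyclically. Identify them with a single face $F$ by rotation about $e$, and call their displacements $f_1,f_2,f_3$. Distinct faces have $\omega=-1$ and $n\cdot n'=-1/2$. The kernel between them is
$$K_e(x,y)=K(x-y)\,e^{-3\ell_e(x)\ell_e(y)/2},\qquad x,y\in F,$$
where $\ell_e$ is the distance to the line containing $e$. With $w_e=f_1+f_2+f_3$, the six ordered pairs of faces contribute the integrand
$$K_e\Big[\frac12\sum_{j=1}^3(f_j(x)-f_j(y))^2+w_e(x)w_e(y)\Big]\ge\frac{K_e}4\Big[(w_e(x)+w_e(y))^2-\sum_{j=1}^3(f_j(x)-f_j(y))^2\Big].\tag{13}$$
We integrate (13) over the pairs that do not both lie in the cube at the eightfold end of $e$. That cube is invariant under the rotation.

Consider the negative terms on a given rhombus. We have $K_e\le K(x-y)$ and $K_e\le Ce^{-\ell_e(x)^2/2}$. Of two parallel edges, at least one has $\ell_e(x)\ge cR$. Up to exponentially small errors, the four edges therefore consume at most half of $K(x-y)(f(x)-f(y))^2$. If $x$ and $y$ lie in a common cube, only the two distant edges are involved, and the loss is exponentially small.

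Let $\mathcal D(f)$ be the sum of $\iint K(x-y)(f(x)-f(y))^2$ over the whole faces. Let $\mathcal E(f)$ be the sum over edges of $\iint K_e(w_e(x)+w_e(y))^2$, on the domains just described. We have proved
$$Q(f)\ge c\big(\mathcal D(f)+\mathcal E(f)\big)-Ce^{-cR^2}\|f\|_2^2.\tag{14}$$

*Step 3: coercivity.* Let $f\in\mathcal V$. Subtracting a translation does not change $Q$, so assume $f\perp\mathcal T$ in $L^2$. Let $\bar f$ be the average of $f$ on each face. Then $\bar f\in\mathcal V$ and $\bar f\perp\mathcal T$.

The faces are convex. Dividing segments into $O(R)$ steps of length at most one gives the Poincaré inequality
$$\|f-\bar f\|_2^2\le CR^2\mathcal D(f).$$
The edge sums $\bar w_e$ of $\bar f$ satisfy
$$\sum_e\bar w_e^2\le C\mathcal E(\bar f)\le C\big(\mathcal E(f)+\|f-\bar f\|_2^2\big).$$

We claim that $\bar f=0$ if every $\bar w_e$ vanishes. In that case $\bar f$ is a closed 1-cochain on the complex dual to the foam. On $\mathbb R^3$ it is therefore the difference, across each face, of a function on the cells. This function has periodic increments, so it is linear plus periodic. The linear part gives an element of $\mathcal T$. All faces have equal area, so volume preservation makes the periodic part discretely harmonic, hence constant. Thus $\bar f\in\mathcal T$, which proves the claim.

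The space of facewise constant functions has fixed finite dimension. By scaling, the claim gives $\|\bar f\|_2^2\le CR^2\sum_e\bar w_e^2$. Combining these estimates,
$$\|f\|_2^2\le CR^4\big(\mathcal D(f)+\mathcal E(f)\big).$$
For large $R$, (14) now yields $Q(f)\ge cR^{-4}\|f\|_2^2$. □

### 5.2 Instability

*Proof of Theorem 3.1(c).* The foam is a fixed point by Lemma 3.2. On the infinite cone, take the even displacement $f^{(+,+,+)}=\zeta\,(1,-1,0)$, with $\zeta$ as in Section 3.1. By (7) with $\eta=0$,
$$Q_\infty(f)=16\iint(S+A)(\zeta-\zeta')^2+32\iint(S+A-S_1-A_1)\,\zeta\zeta'.$$
The faces are two-dimensional, so the first term is $O(1/\log L)$. As $L\to\infty$, the second tends to a positive multiple of $\mathbb EW$, which is negative by Lemma 4.3. Fix $L$ with $Q_\infty(f)<0$.

Place this displacement at one eightfold vertex of the foam. Then $Q(f)\to Q_\infty(f)$ as $R\to\infty$. Its volume errors are bounded, so we can remove them by adding constants of size $O(R^{-2})$ on the faces. This correction has $L^2$ norm $O(R^{-1})$, and $Q$ is bounded on $L^2$ uniformly in $R$. For large $R$, the corrected displacement lies in $\mathcal V$ and has $Q<0$. Proposition 3.3(i) completes the proof. □

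## 6 Conclusion

For $0.35\le\tau<\sqrt2-1$, the rhombic dodecahedral foam is unstable for the surface energy, yet it attracts auction dynamics at every sufficiently small time step. Persistence of a stable state under refinement of the time step therefore does not certify a local minimum of the surface energy. This is compatible with $\Gamma$-convergence, because the neighborhood in Theorem 3.1(a) depends on the time step. In this range of $\tau$ it must shrink as $\delta t\to0$.

The construction depends on the dimension. For four quadrants in the plane, the analogue of $\mathbb EW$ is proportional to
$$\int_0^\infty\!\!\int_0^\infty\big(4\tau b^2-2(1-\tau)ab\big)\,ds\,ds'=\frac\tau\pi-\frac{1-\tau}4.$$
This is negative for all $\tau<\sqrt2-1$, so the planar cross does not give a similar example.

We have not decided the range $\tau_0\le\tau<0.35$, nor explained the particular equal-tension structure seen in [6]. Theorem 3.1(c) shows that with equal tensions our foam is unstable once the time step is small enough. Whether some other foam is a spurious local minimum with equal tensions, at all small time steps, remains open.
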